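\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}

\begin{document}
\begin{center}
\textbf{\LARGE A Characterization of the Symmetric\\[2pt] $f$-Divergences having a Metric Power}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine all \textit{symmetric $f$-divergences} some power of which is a metric on every finite probability simplex. They are those whose symmetric generator is positive away from $1$, H\"older continuous at $0$ and doubling at $1$. By a theorem of Kafka, \"Osterreicher and Vincze, the least $r$ for which the $r$-th root is a metric is at most an explicit index $K$. We prove the converse bound $K\le 2^{r+1}-3$. For generators differentiable at $1$ we prove $K\le 2^r-1$, which is best possible. We also show that whenever the $r$-th root is a metric, it embeds in $L_r$ with distortion less than $12$, whatever the generator and the size of the alphabet. As applications we find the exact range of parameters in which the square root of Taneja's \textit{generalized arithmetic and geometric mean divergence} is a metric, and we settle the metric powers of all $21$ \textit{differences} of his seven measures.
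\end{abstract}

\section{Introduction}

For $n\ge2$ let
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
For a convex function $f$ with $f(1)=0$, Csisz\'ar's \textit{$f$-divergence} of $P,Q\in\Gamma_n$ is
\[
C_f(P\|Q)=\sum_{i=1}^n\varphi(p_i,q_i),\qquad \varphi(a,b)=b\,f(a/b).
\]
The following examples are symmetric in $P$ and $Q$.

\medskip\noindent\textbf{$\bullet$ Triangular and Hellinger Discriminations}
\[
\Delta=\sum_{i}\frac{(p_i-q_i)^2}{p_i+q_i},\qquad h=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\]
\noindent\textbf{$\bullet$ Jensen-Shannon Divergence and $d$-Divergence}
\[
I=\frac12\sum_i\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big),\qquad
d=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2}.
\]
\noindent\textbf{$\bullet$ J-Divergence and Arithmetic-Geometric Mean Divergence}
\[
J=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T=\sum_i\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
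\]
\noindent\textbf{$\bullet$ Symmetric Chi-square Divergence}
\[
\Psi=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

Taneja \cite{tan} studied the chain
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le h\le 4d\le\tfrac18J\le T\le\tfrac1{16}\Psi
\end{equation}
and its differences, such as $D_{dh}=4d-h$, which are again symmetric $f$-divergences. All of these measures are meant to serve as distances between distributions. This raises the question of which symmetric divergences become true distances when raised to a power.

The question goes back to Csisz\'ar and Fischer \cite{cf}, and was studied for general $f$ by Kafka, \"Osterreicher and Vincze \cite{kov}. The square roots of $h$, $\Delta$ and $I$ are metrics \cite{kov,es,ov}, and even Hilbert space distances \cite{fug}. The only $f$-divergences that are themselves metrics are the multiples of total variation \cite{kfg}. Further examples are in Vajda \cite{vaj}.

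Let $\F$ be the class of convex functions on $(0,\infty)$ such that
\[
f(1)=0,\qquad f(x)>0\quad(x\ne1),\qquad f(x)=xf(1/x).
\]
Every symmetric $f$-divergence that vanishes only for $P=Q$ has a generator in $\F$, obtained by averaging $f(x)$ and $xf(1/x)$. A member of $\F$ is specified by any convex function on $(0,1]$ that vanishes at $1$ and is positive elsewhere. We write $f(0)$ for $f(0+)$, and $f'$ for the left derivative.

By a \textit{metric} we always mean a metric on every $\Gamma_n$. Put
\[
r(f)=\inf\{r>0:\ C_f^{1/r}\text{ is a metric}\}.
\]
If $r(f)$ is finite, then $C_f^{1/r}$ is a metric exactly for $r\ge r(f)$. Convexity, applied to the triple $P,\frac12(P+Q),Q$, shows that $r(f)\ge1$. The standard sufficient condition is the following.

\begin{lemma}[\cite{kov}]\label{kov}
Let $f\in\F$ and $r\ge1$. If $f(x)/(1-x^{1/r})^r$ is nondecreasing on $(0,1)$, then $C_f^{1/r}$ is a metric.
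\end{lemma}

As we check in Lemma \ref{index}, the least $r$ to which this lemma applies is
\begin{equation}\label{K}
K(f)=\sup_{0<x<1}\frac{\ln(1/x)}{\ln\Big(1+\dfrac{f(x)}{x|f'(x)|}\Big)}\in[1,\infty].
\end{equation}
In the other direction, \cite{kov} restricts the exponent when $f$ behaves like a power at $0$ and at $1$. To our knowledge, no necessary and sufficient condition for the existence of a metric power has been given.

In Section 3 we prove that $r(f)$ is finite if and only if $K(f)$ is, and we describe the generators for which this happens. For $f$ differentiable at $1$ we find the sharp relation between the two numbers. In Section 4 we fix $r$, characterize the generators for which $C_f^{1/r}$ is within a constant factor of a metric, and show that the metric can then be taken to be an $L_r$ distance. Section 5 applies these results to the measures of \cite{tan}.

\section{Generalized Symmetric Divergence Measures}

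The measures in (\ref{chain}) belong to the two families considered in \cite{tan}:
\begin{align*}
\zeta_s(P\|Q)&=\frac1{s(s-1)}\Big[\sum_i\big(p_i^sq_i^{1-s}+p_i^{1-s}q_i^s\big)-2\Big],\\
\xi_s(P\|Q)&=\frac1{s(s-1)}\Big[\sum_i\frac{p_i^s+q_i^s}2\Big(\frac{p_i+q_i}2\Big)^{1-s}-1\Big].
\end{align*}
Both are extended to $s=0,1$ by continuity. We have $\zeta_{1/2}=8h$, $\zeta_1=J$ and
\[
\xi_2=\tfrac14\Delta,\quad \xi_1=I,\quad \xi_{1/2}=4d,\quad\xi_0=T,\quad\xi_{-1}=\tfrac1{16}\Psi .
\]
(Some formulas in \cite{tan} index the second family by $1-s$.)

To a smooth symmetric generator we attach the even \textit{weight} $w(u)=4x^{3/2}f''(x)$, where $x=e^u$. The weight of $h$ is $1$. The generator of $\xi_s$ has second derivative $\frac18(x^{s-2}+1)\big(\frac{x+1}2\big)^{-1-s}$, so its weight is
\begin{equation}\label{ws}
w_s(u)=\frac{\cosh((2-s)u/2)}{\cosh^{1+s}(u/2)}.
\end{equation}
The convexity in the next statement is due to Taneja; see \cite{tan}. We include a short proof.

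\begin{property}
Each of the $21$ differences in (\ref{chain}) has its generator in $\F$, and that generator is $O((1-x)^4)$ as $x\to1$.
\end{property}

\begin{proof}
With $y=u/2>0$, the seven weights are
\[
\frac1{\cosh^3y}<\frac1{\cosh y}<1<\frac{\cosh(3y/2)}{\cosh^{3/2}y}<\cosh y<\frac{\cosh2y}{\cosh y}<\cosh3y .
\]
The third and fourth inequalities follow by integrating $\tanh y<\tanh(3y/2)<\frac32\tanh y$. The others are immediate. All seven weights are $1+O(u^2)$, which gives the last assertion.
\end{proof}

\section{Symmetric Divergence Measures having a Metric Power}

Our main result is the following.

\begin{theorem}\label{main}
Let $f\in\F$.

\noindent(i) The following are equivalent:
\begin{itemize}
\item[(a)] some positive power of $C_f$ is a metric;
\item[(b)] $K(f)<\infty$;
\item[(c)] $f(0)<\infty$, and there are constants $C,\theta>0$ such that
\[
f(0)-f(x)\le Cx^\theta\quad(0<x<1),\qquad f(1-2t)\le Cf(1-t)\quad(0<t\le\tfrac14).
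\]
\end{itemize}

\noindent(ii) We have $r(f)\le K(f)\le 2^{r(f)+1}-3$. If $f$ is differentiable at $1$, then
\begin{equation}\label{sharp}
r(f)\le K(f)\le 2^{r(f)}-1 .
\end{equation}

\noindent(iii) Both bounds in (\ref{sharp}) are best possible. Fix $r>1$. Among the generators differentiable at $1$, there is one with $r(f)=K(f)=r$, and the supremum of $K(f)$ subject to $r(f)\le r$ is $2^r-1$.
\end{theorem}

We first give three lemmas and then derive the theorem from three propositions. From now on $r\ge1$ and $\alpha=1/r$. We often use the bounds $\alpha(1-x)\le1-x^\alpha\le1-x$ on $(0,1)$.

The kernel $\varphi$ is symmetric and homogeneous of degree one. By convexity it is also \textit{monotone}: $\varphi(a,b)$ does not decrease when the interval between $a$ and $b$ is enlarged. Put
\[
c_f=|f'(1)|,\qquad \tilde f(x)=f(x)+c_f|1-x| .
\]
By symmetry the right derivative of $f$ at $1$ is $c_f$, so $f$ is differentiable at $1$ exactly when $\tilde f=f$. In all cases $f\le\tilde f\le2f$. Call $f$ \textit{$r$-triangular} if
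\begin{equation}\label{tri}
\varphi(a,1)^\alpha\le\varphi(a,b)^\alpha+\varphi(b,1)^\alpha\qquad(0<a<b<1).
\end{equation}

\begin{lemma}\label{scalar}
If $f$ is $r$-triangular, then $C_f^{1/r}$ is a metric. If $C_f^{1/r}$ is a metric on $\Gamma_2$, then $\tilde f$ is $r$-triangular.
\end{lemma}

\begin{proof}
By homogeneity and monotonicity, (\ref{tri}) makes $\varphi^\alpha$ a metric on $(0,\infty)$. Minkowski's inequality then gives the first assertion. The second follows from
\begin{equation}\label{limit}
\lim_{\eta\downarrow0}\frac1\eta\,C_f\big((\eta a,1-\eta a)\,\|\,(\eta b,1-\eta b)\big)=\varphi(a,b)+c_f|a-b|,
\end{equation}
since the right side is the kernel of $\tilde f$.
\end{proof}

For $0<x<1$ and $k\ge1$ define
\[
e_f(x)=\frac{x\big[(1-x)|f'(x)|-f(x)\big]}{f(x)},\qquad E_k(x)=\frac{1-x}{1-x^{1/k}}-1 .
\]

\begin{lemma}\label{index}
For $k\ge1$ the following are equivalent: $K(f)\le k$; the function $f(x)/(1-x^{1/k})^k$ is nondecreasing on $(0,1)$; and $e_f\le E_k$ on $(0,1)$. Moreover, $2E_k\le E_{2k-1}$.
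\end{lemma}

\begin{proof}
Each of the three conditions says that
\begin{equation}\label{logder}
\frac{x|f'(x)|}{f(x)}\le\frac{x^{1/k}}{1-x^{1/k}}\qquad(0<x<1).
\end{equation}
For the first and third this is a rearrangement. For the second, take the logarithmic left derivative.

With $u=\ln(1/x)$ and $y=u/(2k)$ we have $\partial_kE_k=\frac{1-x}u\,(y/\sinh y)^2$, which increases with $k$. So $E_k$ is convex in $k$. Since $E_1=0$, the last assertion follows.
\end{proof}

The constant $2^r-1$ comes from the next inequality.

\begin{lemma}\label{key}
If $k=2^r-1$, then $(1+x^{1/r})^r\le1+x+E_k(x)$ for $0<x<1$.
\end{lemma}

\begin{proof}
The right side equals $(1-x^{1+1/k})/(1-x^{1/k})$. Put $x=e^{-2kz}$ and $v=kz/r$. The claim becomes
\[
r\ln\cosh v\le\ln\frac{\sinh(2^rz)}{2^r\sinh z}.
\]
Let $S(z)=\ln(\sinh z/z)$ and $\sigma(z)=zS'(z)=z\coth z-1$. The two sides are $r[S(2v)-S(v)]$ and $S(2^rz)-S(z)$. After division by $r\ln2$, we must show that
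\begin{equation}\label{conv}
\int_0^1\sigma(2^tv)\,dt\le\int_0^1\sigma(2^{rt}z)\,dt .
\end{equation}
The function $\sigma$ is convex, because $\sigma''=2\sigma/\sinh^2z\ge0$.

Let $\delta(t)=2^{rt}z-2^tv$. By the choice of $v$, its integral over $[0,1]$ is zero. Since $2^{(r-1)t}$ is nondecreasing, there is a $t_0$ with $\delta\le0$ before $t_0$ and $\delta\ge0$ after it. Hence the right side of (\ref{conv}) exceeds the left side by at least
\[
\int_0^1\sigma'(2^tv)\,\delta(t)\,dt=\int_0^1\big[\sigma'(2^tv)-\sigma'(2^{t_0}v)\big]\delta(t)\,dt\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{nec}
If $C_f^{1/r}$ is a metric on $\Gamma_2$, then $K(\tilde f)\le2^r-1$ and $K(f)\le2^{r+1}-3$.
\end{proposition}

\begin{proof}
Write $g=\tilde f$ and $k=2^r-1$. By Lemma \ref{scalar}, $g$ is $r$-triangular. We use the supporting line of $g$ at $x$, and then (\ref{tri}) with $a=x^2$ and $b=x$:
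\[
\big(1+x+e_g(x)\big)g(x)=g(x)+(x-x^2)|g'(x)|\le g(x^2)\le(1+x^\alpha)^rg(x).
\]
Lemma \ref{key} now gives $e_g\le E_k$, that is, $K(g)\le k$.

The numerator of $e_f$ does not change when a multiple of $1-x$ is added to $f$. Therefore $e_f=e_g\,g/f\le2E_k\le E_{2k-1}$, and $K(f)\le2k-1$.
\end{proof}

\begin{proposition}\label{holder}
Conditions (b) and (c) of Theorem \ref{main} are equivalent.
\end{proposition}

\begin{proof}
Suppose that $K(f)\le k$. The monotonicity in Lemma \ref{index} gives $f(0)<\infty$ and
\[
f(x)\ge f(0)(1-x^{1/k})^k\ge f(0)(1-kx^{1/k}).
\]
It also gives
\[
\frac{f(1-2t)}{f(1-t)}\le\Big(\frac{1-(1-2t)^{1/k}}{1-(1-t)^{1/k}}\Big)^k\le(2k)^k .
\]

Conversely, assume (c). For $x\ge\frac34$, convexity gives $(1-x)|f'(x)|\le f(2x-1)\le Cf(x)$. For $x\le\frac34$ it gives $x|f'(x)|\le f(0)-f(x)\le Cx^\theta$, while $f(x)\ge f(\frac34)$. So there is $c>0$ with
\[
\frac{f(x)}{x|f'(x)|}\ge c(1-x)x^{-\theta}\qquad(0<x<1).
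\]
The quotient in (\ref{K}) is thus at most $\ln(1/x)/\ln(1+c(1-x)x^{-\theta})$. This function is continuous on $(0,1)$ and has limits $1/\theta$ and $1/c$ at the endpoints, so it is bounded.
\end{proof}

The extremal examples are built from Matusita's generator $m(x)=|1-x^\alpha|^r$. It is convex, since $m'(x)=-(x^{-\alpha}-1)^{r-1}$ on $(0,1)$. For $0<y<1$, let $m_y$ be obtained by following the tangent to the left of $y$:
\[
m_y(x)=m(x)\quad(y\le x\le1),\qquad m_y(x)=|m'(y)|\,(y^{1-\alpha}-x)\quad(0<x\le y).
\]
Condition (\ref{logder}) with $k=r$ can be written as $x+f(x)/|f'(x)|\ge x^{1-\alpha}$. For $f=m_y$ the left side is $\max(x,y)^{1-\alpha}$. Hence
\begin{equation}\label{my}
K(m_y)\le r,\qquad\text{and }m_y/m\text{ is nondecreasing on }(0,1).
\end{equation}

\begin{proposition}\label{example}
Let $r>1$. There are $r$-triangular generators, differentiable at $1$, with $K(f)$ arbitrarily close to $2^r-1$.
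\end{proposition}

\begin{proof}
Fix $k\in(1,2^r-1)$ and $x_1\in(1/k,1)$. Choose $M>1$ with $(2^r-1)(1-1/M)\ge k$. For small $\eta>0$ put $y=1-\eta$, and define on $(0,1]$
\[
f_0=m_y/|m'(y)|,\qquad f(x)=\max\{f_0(x),\,k(x_1-x)\}.
\]
Then $f\in\F$ and $c_f=0$. The function $f_0$ lies above its tangent at $y$, so
\begin{equation}\label{f0a}
f_0(1-\delta)\ge\delta-\eta\qquad(0<\delta<1).
\end{equation}
For $\delta\le M\eta$ we compare the points $1-\delta$ and $1-M\eta$ by (\ref{my}). This gives
\begin{equation}\label{f0b}
f_0(1-\delta)\ge(M-1)\eta\Big(\frac{\delta}{rM\eta}\Big)^r .
\end{equation}

We now check (\ref{tri}). If $f(a)=f_0(a)$, it follows from $f_0\le f$, because $f_0$ is $r$-triangular by (\ref{my}) and Lemmas \ref{kov} and \ref{scalar}. So let $f(a)=k(x_1-a)$, in which case $a<x_1$.

Let $\delta\le\delta'$ be the lengths of the two intervals $[a,b]$ and $[b,1]$, and let $B,B'$ be the corresponding values of $\varphi$. Then $\delta'\ge(1-x_1)/2$. Since $\varphi(a,b)\ge k(x_1b-a)$ and $\varphi(b,1)\ge k(x_1-b)$, we have
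\[
f(a)\le B'+k\delta ,
\]
whichever interval is the longer. It is therefore enough to prove that
\[
W:=(B'^{\,\alpha}+B^\alpha)^r-B'\ge k\delta .
\]
The quantity $W$ increases with both $B$ and $B'$. By convexity, $B\ge f_0(1-\delta)$ and $B'\ge f_0(1-\delta')$.

If $\delta\ge M\eta$, then $B,B'\ge(1-1/M)\delta$ by (\ref{f0a}), and so $W\ge(2^r-1)(1-1/M)\delta\ge k\delta$. If $\delta<M\eta$, then (\ref{f0a}) and (\ref{f0b}) give
\[
W\ge rB'^{\,1-\alpha}B^\alpha\ge\frac{(M-1)^\alpha}M\Big(\frac{1-x_1}{2\eta}-1\Big)^{1-\alpha}\delta .
\]
This is at least $k\delta$ once $\eta$ is small enough, independently of $a$ and $b$. Thus $f$ is $r$-triangular.

Finally let $x_2=(kx_1-1)/(k-1)$. Then $k(x_1-x_2)=1-x_2>f_0(x_2)$, so $f(x)=k(x_1-x)$ near $x_2$. Taking $x=x_2$ in (\ref{K}) gives
\[
K(f)\ge\frac{\ln(1/x_2)}{\ln(x_1/x_2)} .
\]
The right side tends to $k$ as $x_1\to1$, and $k<2^r-1$ was arbitrary.
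\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.} Lemmas \ref{kov} and \ref{index} give $r(f)\le K(f)$, and Proposition \ref{nec} gives the other bounds in (ii). So (a) and (b) are equivalent, and Proposition \ref{holder} completes (i).

For (iii), the generator $m$ has $K(m)=r$ and $c_m=0$. It is not $r'$-triangular for any $r'<r$, as one sees by taking $a^\alpha,b^\alpha,1$ equally spaced. So $r(m)=r$. The remaining assertion follows from Proposition \ref{example}.\hfill$\square$

\section{Metric Powers and $L_r$ Distances}

We now fix the exponent and allow constant factors. Say that $C_f^\beta$ is \textit{$L$-close to a metric} if each $\Gamma_n$ carries a metric $\rho$ with $\rho\le C_f^\beta\le L\rho$. Say that it \textit{embeds in $L_r$ with distortion $D$} if each $\Gamma_n$ has a map $\Phi$ into an $L_r$ space with
\[
C_f(P\|Q)^\beta\le\|\Phi(P)-\Phi(Q)\|_r\le D\,C_f(P\|Q)^\beta .
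\]
When $L$ or $D$ is not mentioned, it is some finite constant independent of $n$.

\begin{theorem}\label{embed}
For $f\in\F$ and $r\ge1$ the following are equivalent:
\begin{itemize}
\item[(a)] $C_f^{1/r}$ is close to a metric;
\item[(b)] there is $M$ such that $\dfrac{f(x)}{(1-x)^r}\le M\dfrac{f(y)}{(1-y)^r}$ whenever $0<x\le y<1$;
\item[(c)] there is $g\in\F$ such that $g\ge f$, $g/f$ is bounded, and $C_g^{1/r}$ is a metric;
\item[(d)] $C_f^{1/r}$ embeds in $L_r$.
\end{itemize}
If (a) holds with constant $L$, then (d) holds with distortion $8\sqrt2\,L$. In particular, if $C_f^{1/r}$ is a metric, it embeds in $L_r$ with distortion less than $12$.
\end{theorem}

For the proof we use the increasing function $R(z)=f((1-z)^r)^\alpha$ on $(0,1)$, and the inequality
\begin{equation}\label{R}
R(z')\le H\Big(1+\frac{z'}z\Big)R(z)\qquad(0<z,z'<1).
\end{equation}
Since $z\le1-(1-z)^r\le rz$, condition (b) holds if and only if (\ref{R}) holds for some $H$.

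\begin{proposition}\label{chainprop}
If $C_f^{1/r}$ is $L$-close to a metric, then (\ref{R}) holds with $H=2L$. If also $c_f=0$, it holds with $H=L$.
\end{proposition}

\begin{proof}
By (\ref{limit}) and $f\le\tilde f\le2f$, all positive numbers $a_0,\dots,a_N$ satisfy
\[
\varphi(a_0,a_N)^\alpha\le H\sum_{j<N}\varphi(a_j,a_{j+1})^\alpha .
\]
Take $a_j=(1-z)^{rj}$, and let $N$ be least with $(1-z)^N\le1-z'$. The left side is at least $R(z')$. The sum equals
\[
R(z)\sum_{j<N}(1-z)^j=R(z)\Big[\frac{1-(1-z)^{N-1}}z+(1-z)^{N-1}\Big]\le R(z)\Big(\frac{z'}z+1\Big).\qedhere
\]
\end{proof}

\begin{proposition}\label{repair}
Condition (b) implies condition (c).
\end{proposition}

\begin{proof}
On $(0,1]$ let
\[
g=\sup_{0<y<1}\frac{f(y)}{m(y)}\,m_y .
\]
The choice $y=x$ gives $g(x)\ge f(x)$. For $x\ge y$, condition (b) gives $f(y)m(x)/m(y)\le Mr^rf(x)$. For $x<y$, convexity gives
\[
m_y(x)\le(1-x)m_y(0)=\frac{(1-x)m(y)}{1-y^\alpha}\le r\,\frac{1-x}{1-y}\,m(y)\le r\,\frac{f(x)}{f(y)}\,m(y).
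\]
So $g/f$ is bounded, and $g$ defines a member of $\F$. By (\ref{my}), $g/m$ is nondecreasing. Lemma \ref{kov} now applies.
\end{proof}

The next construction combines Hilbert space spirals, of the kind studied by Fuglede \cite{fug}, with the familiar device of superposing truncated distances; see for example \cite{mn}.

\begin{proposition}\label{spiral}
If (\ref{R}) holds, then $C_f^{1/r}$ embeds in $L_r$ with distortion $4\sqrt2\,H$.
\end{proposition}

\begin{proof}
For $t>0$ put
\[
G(t)=2^{r-1}H^r\inf_{0<z<1}R(z)^r\,(1+t/z^r).
\]
This function is concave and nondecreasing. By (\ref{R}) and the inequality $(1+a)^r\le2^{r-1}(1+a^r)$,
\begin{equation}\label{G}
R(z)^r\le G(z^r)\le(2H)^rR(z)^r\qquad(0<z<1).
\end{equation}
In particular $G(0+)=0$. Let $\nu$ be the measure on $(0,1]$ for which $\nu((z,1])$ is the right derivative of $G$ at $z^r$. Then
\begin{equation}\label{nu}
G(z^r)=\int\min(z,\lambda)^r\,d\nu(\lambda)\qquad(0<z\le1).
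\end{equation}

Let $X$ be a Laplace random variable with characteristic function $2/(2+t^2)$. For $0<\lambda\le1$ put $\kappa=(\lambda^{-2}-1)^{1/2}$, and define a curve in the Hilbert space $\mathcal H$ of square integrable functions of $X$ by
\[
\gamma_\lambda(a)=\lambda\,a^\alpha\exp(i\kappa\alpha X\ln a).
\]
For $a<b$ write $z=1-(a/b)^\alpha$ and $v=-\ln(1-z)$. Then $\varphi(a,b)=bR(z)^r$, and
\[
\|\gamma_\lambda(a)-\gamma_\lambda(b)\|^2=\lambda^2b^{2\alpha}Y,\qquad
Y=z^2+2(1-z)\frac{\kappa^2v^2}{2+\kappa^2v^2}.
\]
We claim that
\begin{equation}\label{Y}
\tfrac14\min(1,z^2/\lambda^2)\le Y\le2\min(1,z^2/\lambda^2).
\end{equation}
Note that $z^2/\lambda^2=z^2+\kappa^2z^2$. The upper bound follows from $(1-z)v^2\le z^2$ and $z^2+2(1-z)\le2$. The lower bound is clear for $z\ge\frac12$. For $z<\frac12$ we use $v\ge z$ to get $Y\ge z^2+\frac13\min(1,\kappa^2z^2)$, which proves the claim.

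Together, (\ref{G}), (\ref{nu}) and (\ref{Y}) give
\[
2^{-r}\varphi(a,b)\le\int\|\gamma_\lambda(a)-\gamma_\lambda(b)\|^r\,d\nu(\lambda)\le(2\sqrt2\,H)^r\varphi(a,b).
\]
So $P\mapsto(2\gamma_\lambda(p_i))_{i,\lambda}$ has the required distortion as a map into an $\mathcal H$-valued $L_r$ space. By means of Gaussian variables, $\mathcal H$ is isometric to a real subspace of $L_r$. Hence the target is a subspace of a scalar $L_r$ space.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{embed}.} Proposition \ref{chainprop} shows that (a) implies (b). Propositions \ref{repair} and \ref{spiral} show that (b) implies (c) and (d), and the value $H=2L$ gives the stated distortion. Each of (c) and (d) plainly implies (a).\hfill$\square$

\bigskip
The case $r=2$ has an operational meaning. Call $C_f$ \textit{testable with bounded communication} if there are constants $A>1$ and $B$ with the following property. For every $n$ and $\tau>0$, two parties who hold $P$ and $Q$ respectively, and who share randomness, can distinguish $C_f(P\|Q)\le\tau$ from $C_f(P\|Q)\ge A\tau$ by exchanging $B$ bits, with error probability at most $1/10$.

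\begin{theorem}\label{comm}
For $f\in\F$ the following are equivalent:
\begin{itemize}
\item[(a)] $\sqrt{C_f}$ is close to a metric;
\item[(b)] $\sqrt{C_f}$ embeds in Hilbert space;
\item[(c)] some positive power of $C_f$ embeds in $L_1$;
\item[(d)] $C_f$ is testable with bounded communication.
\end{itemize}
\end{theorem}

Embeddings and sketches for $h$, $\Delta$ and $I$ were given in \cite{abd}. For norms, an equivalence between sketching and embedding was proved in \cite{akr}.

We use the following theorem of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{bjks}. Two parties hold $j,j'\in\{0,\dots,N\}^n$, where $N\ge2$. To distinguish $\|j-j'\|_\infty\le1$ from $\|j-j'\|_\infty=N$ with error at most $1/10$, they need at least $c_0n/N^2$ bits, where $c_0>0$ is absolute. This is a bound on information cost, so it also holds with shared randomness.

\begin{proof}
Theorem \ref{embed} shows that (a) implies (b), and (b) implies (c) by the Gaussian embedding.

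Assume (c). An $L_1$ distance is a squared Hilbert distance. So there are $\beta$, $D$ and maps $\Phi$ into Hilbert space with $C_f^\beta\le\|\Phi(P)-\Phi(Q)\|^2\le DC_f^\beta$. We use the standard random Fourier features. The parties share a uniform phase $U$ and an independent centred Gaussian process $Z$ with
\[
V:=\operatorname{Var}(Z_P-Z_Q)=\frac{\|\Phi(P)-\Phi(Q)\|^2}{D\tau^\beta}.
\]
They independently draw signs with means $\cos(Z_P+U)$ and $\cos(Z_Q+U)$. The product of the two signs has mean $\frac12e^{-V/2}$. Now $V\le1$ when $C_f\le\tau$, and $V\ge4$ when $C_f\ge(4D)^{1/\beta}\tau$. A fixed number of repetitions gives (d).

Assume (d). Take distinct positive numbers $a_0,\dots,a_N$ with $N\ge2$, and put
\[
S=\varphi(a_0,a_N),\qquad S_0=\max_{j<N}\varphi(a_j,a_{j+1}),\qquad n=\lfloor S/(3AS_0)\rfloor .
\]
If $n\ge1$, encode $j\in\{0,\dots,N\}^n$ by
\[
P_j=\Big(\eta a_{j_1},\dots,\eta a_{j_n},\,1-\eta\sum_ia_{j_i}\Big)\in\Gamma_{n+1}.
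\]
Suppose that $\|j-j'\|_\infty\le1$. The first $n$ coordinates contribute at most $\eta nS_0$ to $C_f(P_j\|P_{j'})$. The last contributes at most $\eta nS_0+o(\eta)$, because $c_f|a-b|\le\varphi(a,b)$. So $C_f\le3\eta nS_0$ for small $\eta$. If instead $\|j-j'\|_\infty=N$, then $C_f\ge\eta S\ge3A\eta nS_0$.

It follows that $c_0n\le BN^2$. Hence, with a constant $C\ge1$ depending only on $A$ and $B$,
\begin{equation}\label{N2}
\varphi(a_0,a_N)\le CN^2\max_{j<N}\varphi(a_j,a_{j+1}).
\end{equation}

Apply (\ref{N2}) to the points $1,y,x$, where $x<y=1/(8C)$. Since $\varphi(y,x)\le yf(x)$, we get $f(x)\le\max\{4Cf(y),\frac12f(x)\}$. So $f(0)<\infty$, and $f(x)/(1-x)^2$ lies between two positive constants on $(0,\frac12]$.

For $\frac12\le x<y<1$, apply (\ref{N2}) to $a_j=y^j$ with $N=\lceil\ln x/\ln y\rceil$. Here $N\le3(1-x)/(1-y)$, so
\[
\frac{f(x)}{(1-x)^2}\le9C\,\frac{f(y)}{(1-y)^2}.
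\]
Thus condition (b) of Theorem \ref{embed} holds with $r=2$, and (a) follows.
\end{proof}

\section{Metric Powers of the Generalized Measures and of the Differences}

Metric powers of $\zeta_s$ for $0<s<1$ go back to \cite{cf}. The square roots of both families were considered by da Costa and Taneja \cite{ct}. The next theorem shows that $\sqrt{\xi_s}$ is a metric only on a bounded interval of parameters.

\begin{theorem}\label{app}
(i) Let a finite linear combination of the measures $\zeta_s$ and $\xi_s$ have generator $f\in\F$. It has a metric power if and only if $f(0)<\infty$. In particular, $\xi_s$ has a metric power exactly when $s>0$.

\noindent(ii) $\sqrt{\xi_s}$ is a metric if and only if
\begin{equation}\label{interval}
\frac{5-\sqrt{13}}2\le s\le\frac{5+\sqrt{13}}2 .
\end{equation}
It embeds isometrically in Hilbert space if and only if $1\le s\le3$.

\noindent(iii) The generator of the $d$-divergence satisfies $2<r(f)\le16/7$.

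\noindent(iv) Each of the six differences among $\frac14\Delta,I,h,4d$ has $r(f)=4$, and none of its positive powers embeds in $L_1$. The other fifteen differences in (\ref{chain}) have no metric power.
\end{theorem}

The proofs in \cite{tan} rest on the monotonicity of ratios of second derivatives. The same property also transfers the triangle inequality.

\begin{lemma}\label{ratio}
Let $f,g\in\F$ be twice continuously differentiable. If $g''>0$ and $f''/g''$ is nondecreasing on $(0,1)$, then $K(f)\le K(g)$.
\end{lemma}

\begin{proof}
Both functions vanish at $1$ together with their first derivatives. Two applications of the monotone form of l'H\^opital's rule show that $f/g$ is nondecreasing on $(0,1)$. Now use Lemma \ref{index}.
\end{proof}

\begin{proposition}\label{p1}
$\sqrt{\xi_s}$ is a metric if and only if $s^2-5s+3\le0$.
\end{proposition}

\begin{proof}
Let $f$ be the generator of $\xi_s$, and let $f_h(x)=\frac12(1-\sqrt x)^2$. With $\kappa=|2-s|$, the condition reads $\kappa^2\le1+s$. Suppose that it holds; then $s>0$. By (\ref{ws}), the derivative of $\ln w_s$ with respect to $y=u/2>0$ is
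\[
\kappa\tanh(\kappa y)-(1+s)\tanh y\le\big(\max(1,\kappa^2)-1-s\big)\tanh y\le0 .
\]
So $f''/f_h''=w_s(\ln x)$ is nondecreasing on $(0,1)$, and $K(f)\le K(f_h)=2$.

Conversely, let $\sqrt{\xi_s}$ be a metric. Then (\ref{R}) holds with $r=2$ and $H=1$. Since $w_s(0)=1$, we have $R(z)/z\to1/\sqrt2$ as $z\to0$. In the limit (\ref{R}) becomes $f\le f_h$. But
\[
w_s(u)=1+(s^2-5s+3)u^2/8+O(u^4),
\]
so $s^2-5s+3>0$ would give $f>f_h$ at points near $1$.
\end{proof}

\begin{proposition}\label{p2}
$\sqrt{\xi_s}$ embeds isometrically in Hilbert space if and only if $1\le s\le3$.
\end{proposition}

\begin{proof}
We follow the Fourier method of \cite{fug}. We may assume (\ref{interval}). Then $f(0)$ is finite and $w_s$ is integrable.

By (\ref{limit}) and Schoenberg's criterion, an isometric embedding exists exactly when $\varphi$ is of negative type. Taking $0$ as base point, this means that the kernel $f(0)(a+b)-\varphi(a,b)$ is positive definite. Integration by parts gives
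\[
f(0)(a+b)-\varphi(a,b)=\int_0^\infty\min(a,bx)f''(x)\,dx=\frac{\sqrt{ab}}4\int_{\mathbb R}e^{-|u-\ln(a/b)|/2}\,w_s(u)\,du .
\]
The Fourier transform of $e^{-|u|/2}$ is positive. By Bochner's theorem, the kernel is therefore positive definite exactly when $\hat w_s\ge0$. The beta integral gives
\[
\hat w_s(\omega)=\frac{2^{1+s}}{\Gamma(1+s)}\operatorname{Re}\Big[\Gamma(\tfrac32+i\omega)\,\Gamma(s-\tfrac12-i\omega)\Big].
\]
For $\omega>0$, the series for $\Gamma'/\Gamma$ shows that the product in brackets has argument
\[
\int_{s-1/2}^{3/2}\ \sum_{j\ge0}\frac{\omega}{(j+t)^2+\omega^2}\,dt .
\]
The sum is positive, decreases in $t$, and equals $\frac\pi2\tanh(\pi\omega)$ at $t=\frac12$. So for $1\le s\le3$ the argument lies in $[-\frac\pi2,\frac\pi2]$, and $\hat w_s\ge0$.

As $\omega\to\infty$ the argument tends to $(2-s)\pi/2$. The remaining parameters in (\ref{interval}) satisfy $1<|2-s|<3$, so for them $\hat w_s$ is eventually negative.
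\end{proof}

\begin{proposition}\label{p3}
The generator $f$ of $4d$ satisfies $K(f)\le16/7$.
\end{proposition}

\begin{proof}
Put $y=\sqrt x$ and $b(y)=(1+y)/\sqrt{2+2y^2}$. Then
\begin{equation}\label{dh}
f=2(1+x)(1-b),\qquad f_h=(1+x)(1-b^2),
\end{equation}
so $f=2f_h/(1+b)$. For $0<y<1$ it follows that
\[
\frac{x|f'(x)|}{f(x)}=\frac y{1-y}+\frac{y(1-y)}{2(1+y^2)\big(\sqrt{2+2y^2}+1+y\big)}\le\frac y{1-y}+\frac{y}{4(1+y)} .
\]
The function $\beta\mapsto y^\beta/(1-y^\beta)$ is convex, and $\ln(1/y)\ge2(1-y)/(1+y)$. Hence
\[
\frac{y^{7/8}}{1-y^{7/8}}\ge\frac y{1-y}+\frac{y\ln(1/y)}{8(1-y)^2}\ge\frac y{1-y}+\frac y{4(1+y)} .
\]
This proves (\ref{logder}) with $k=16/7$.
\end{proof}

\begin{proposition}\label{p4}
The six differences among $\frac14\Delta,I,h,4d$ satisfy $K(f)\le4$.
\end{proposition}

\begin{proof}
By Lemma \ref{index}, the condition $K\le4$ is preserved under sums. So it is enough to treat the three consecutive differences. Let $m(x)=(1-x^{1/4})^4$, whose weight is $12\sinh^2(u/8)$.

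The weights of $D_{I\Delta}$ and $D_{hI}$ are
\[
\frac{\tanh^2(u/2)}{\cosh(u/2)}\qquad\text{and}\qquad\tanh(u/2)\tanh(u/4).
\]
The functions $\tanh t/t$ and $t/\sinh t$ decrease for $t>0$. So the ratio of either weight to that of $m$ decreases in $|u|$, and Lemma \ref{ratio} applies.

By (\ref{dh}), the generator of $D_{dh}$ is $f=(1+x)(1-b)^2$. With $t=x^{1/4}$ this gives
\[
\frac{f(x)}{m(x)}=\frac{(1+t)^4}{2\big(\sqrt{2+2t^4}+1+t^2\big)^2}.
\]
This increases on $(0,1)$, because $(1+t^j)/(1+t)^j$ decreases there for $j=2$ and $j=4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{app}.} (i) The condition $f(0)<\infty$ is necessary by Theorem \ref{main}. Suppose that it holds. Near $0$, $f$ is a finite sum of terms $x^\beta(\ln x)^jA(x)$, with $j\in\{0,1\}$ and $A$ analytic at $0$. Expanding each $A$ leaves finitely many terms $x^\beta(\ln x)^j$ with $\beta\le0$, and a remainder $O(x^\theta)$ with $\theta>0$. Since $f$ is bounded near $0$, all these terms except the constant cancel. This is the H\"older condition. The doubling condition holds because $f$ is analytic at $1$ and has a zero of finite order there. So Theorem \ref{main} applies.

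(ii) This is the content of Propositions \ref{p1} and \ref{p2}.

(iii) The value $s=\frac12$ lies outside (\ref{interval}), so $r(f)>2$. Proposition \ref{p3} gives the upper bound.

(iv) For the six differences, Proposition \ref{p4} gives $r(f)\le4$. By Property 2.1, condition (b) of Theorem \ref{embed} fails for every $r<4$. Hence $r(f)=4$, and Theorem \ref{comm} excludes embeddings in $L_1$.

As $x\to0$, the generators of $\frac18J$, $T$ and $\frac1{16}\Psi$ are asymptotic to $\frac18\ln(1/x)$, $\frac14\ln(1/x)$ and $1/(16x)$. So the other fifteen differences have $f(0)=\infty$, and Theorem \ref{main} excludes a metric power.\hfill$\square$

\section{Final Remarks}

\begin{remark}
If $C_f$ is itself a metric, then Theorem \ref{main} gives $K(f)=1$. So $f(x)/(1-x)$ is nondecreasing on $(0,1)$. By convexity it is also nonincreasing. We recover the theorem of \cite{kfg} that $C_f$ is a multiple of total variation.
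\end{remark}

\begin{remark}
Being close to a metric does not imply having a metric power. Take $f\in\F$ smooth at $1$, with $f''(1)>0$ and with $f(0)-f(x)=1/\ln(1/x)$ near $0$. Then $C_f$ lies between two constant multiples of $h$. By Theorem \ref{main}, no power of $C_f$ is a metric.
\end{remark}

\begin{remark}
The generators of $d$ and $h$ have the same orders at the endpoints, namely $x^{1/2}$ at $0$ and $(1-x)^2$ at $1$. By Theorem \ref{app}(iii) their metric exponents differ, so these orders do not determine $r(f)$. For generators differentiable at $1$, the exact value of $r(f)$ is given by the two-variable condition (\ref{tri}). We have not evaluated it for the $d$-divergence.
\end{remark}

\end{document}
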